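# A Square-Root Law for Matched Randomised List Decoding: Linear-Distance Codes on Positive Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound how much can be gained by matched randomised list decoding, where the list consists of $L$ independent samples from the posterior. The channel is discrete and memoryless, with positive transition probabilities and distinct rows. For every code of linear minimum distance, $L$ samples reduce the error probability by a factor of at most $L^{1/2+\varepsilon}$, for all $L\le e^n$ outside a bounded number of scales of $\log L$. Hence, for any sequence of such codes, a list of size $e^{n\lambda}$ adds at most $\lambda/2+o(\lambda)$ to the error exponent as $\lambda\to0$. The constant $1/2$ is optimal on each such channel. On the binary symmetric channel, for $L\ge3$, no code gains more over maximum-likelihood decoding (with ties counted as errors) than its best two-word subcode. We also find the best first-order gain of constant-composition codes that meet the sphere-packing bound, and deduce that an exponent recently stated for the matched metric is incorrect.

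## I. Introduction

A list decoder may name $L$ messages, and it fails only when the transmitted one is not among them. If it names the $L=e^{n\lambda}$ most likely messages of a code of rate $R$, the best error exponent is the sphere-packing exponent at rate $R-\lambda$ [2], [3].

A *randomised decoder* samples its decision instead of maximising a metric [4], [5]. With the matched metric it samples the posterior, and its error probability is at most twice the optimal one [6]. Miyamoto and Yang [1] combined the two notions in *randomised list decoding*, which takes $L$ independent samples. For random codes and the matched metric, they showed that a fixed $L$ leaves the random-coding exponent $E_{\rm r}(R,Q)$ unchanged. For $L=e^{n\lambda}$, they stated the achievable exponent $E_{\rm r}(R-\lambda,Q)$. At and below the critical rate, this would mean that $L$ samples divide the error probability by about $L$.

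The decoder misses a message roughly when its posterior probability is below $1/L$. It is therefore close to Forney's threshold decoder, whose random-coding exponents are known [7], [8]. For arbitrary codes, the Poor–Verdú inequality [9] bounds this tail of the posterior from above in terms of the ordinary error probability. The closest result we know in the opposite direction is due to Chang, Chen, Alajaji and Han [10]. On the binary symmetric channel (BSC), they show that the probability that some competitor is *strictly* more likely than the transmitted codeword is within a factor $O(n)$ of the error probability.

Here we ask how much $L$ posterior samples can gain when the code may be designed freely. This calls for a lower bound on the probability that competitors win by a factor $L$, with the right power of $L$.

We give three results, all for the matched metric on positive channels with distinct rows. First, for every code of linear distance, at any rate, the gain is at most $L^{1/2+\varepsilon}$ for $L\le e^n$ outside boundedly many scales of $\log L$. Second, on the BSC and for every $L\ge3$, two-word codes maximise the gain over maximum-likelihood decoding. Third, for constant-composition codes that meet the sphere-packing bound at a point of slope $-\rho\in[-1,0)$, the best gain in exponent is $\frac{\rho}{1+\rho}\lambda+O(\lambda^2)$. This shows that the first result is sharp, and it refutes the matched case of [1, Cor. 4].

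Section II fixes the setting. Sections III, IV and V treat arbitrary codes, the BSC and sphere-packing-optimal codes. The central estimate is proved in the Appendix.

## II. Preliminaries

### A. Notation

Logarithms are natural. For channels $V,W$ and an input distribution $Q$, we write $QV$ for the output distribution, $I(Q,V)$ for the mutual information and $D(V\|W|Q)$ for the conditional divergence. The binary divergence is $d(\cdot\|\cdot)$. The restriction of a sequence $y$ to a set $S$ of positions is $y_S$. Lipschitz constants on $\mathcal Y^n$ refer to the Hamming distance. The symbols $\doteq$ and $\mathrel{\dot\le}$ denote equality and inequality up to factors $e^{o(n)}$.

### B. Problem Setup

Throughout, $W$ is a discrete memoryless channel from $\mathcal X$ to $\mathcal Y$ with $|\mathcal X|\ge2$, pairwise distinct rows, and $w_*:=\min_{x,y}W(y|x)>0$. A code $\mathcal C=(x_1,\dots,x_M)$ of block-length $n$, with $M\ge2$, carries a uniform message $\mathsf M$. For $y\in\mathcal Y^n$, put
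$$w_m=W^n(y|x_m),\quad Z=\sum_m w_m,\quad \pi_m=\frac{w_m}{Z},\quad h_m=\log w_m,\quad \ell_m=-\log\pi_m .$$
The functions $\log Z$ and $\ell_m$ are $\Lambda$-Lipschitz, with $\Lambda:=2\log(1/w_*)$.

The decoder draws $L$ messages independently from $\pi(Y)$, so its error probability is
$$p_e(\mathcal C,L)=\mathbb E\big[(1-\pi_{\mathsf M}(Y))^L\big].$$
Let $T(t):=\mathbb P(\ell_{\mathsf M}(Y)\ge t)$. Since $(1-\pi)^L\ge1-L\pi$,
$$p_e(\mathcal C,L)\ge\tfrac12\,T(\log 2L).\tag{1}$$

Let $p_{\rm ML}(\mathcal C)$ be the maximum-likelihood error probability, with ties counted as errors. Such an error implies $\pi_{\mathsf M}\le1/2$. Together with [6, Lemma 9], this gives $\frac12p_{\rm ML}\le p_e(\mathcal C,1)\le2p_{\rm ML}$.

For a sequence of codes, define
$$E(\lambda):=\liminf_{n\to\infty}-\frac1n\log p_e\big(\mathcal C_n,\lfloor e^{n\lambda}\rfloor\big).$$
Thus $E(0)$ is its ordinary error exponent. The sequence has *linear distance* if, for some $\delta>0$, its minimum distance is at least $\delta n$ for all large $n$.

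### C. Classical Results

Let $Q$ have full support. Recall the sphere-packing and random-coding exponents [11, Ch. 10]:
$$E_{\rm sp}(R,Q)=\min_{V:\,I(Q,V)\le R}D(V\|W|Q),\qquad E_{\rm r}(R,Q)=\min_V D(V\|W|Q)+[I(Q,V)-R]_+ .$$
They agree from the critical rate $R_0>0$ onwards. Constant-composition codes whose rates tend to $R$ and whose compositions tend to $Q$ satisfy $E(0)\le E_{\rm sp}(R,Q)$.

For $R_0\le R<I(Q,W)$, the slope of $E_{\rm sp}$ is $-\rho$ with $\rho\in(0,1]$, and $\rho=1$ at $R_0$. The minimiser $V$ is positive and has $I(Q,V)=R$. With $q=QV$, it satisfies the Lagrange condition
$$W(y|x)=c(x)\,V(y|x)^{1+\rho}\,q(y)^{-\rho}\tag{2}$$
for some positive function $c$.

We also use Marton's inequality [12]. If $\nu'$ is a product law on $\mathcal Y^k$, $\nu$ is any law on $\mathcal Y^k$, and $f$ is $\Lambda$-Lipschitz, then
$$|\mathbb E_\nu f-\mathbb E_{\nu'}f|\le\Lambda\sqrt{kD(\nu\|\nu')}.\tag{3}$$

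## III. Arbitrary Codes of Linear Distance

### A. Main Result and Discussion

**Theorem 1 (Square-root law).** *For all $\delta,\varepsilon>0$ there is an integer $K=K(W,\delta,\varepsilon)$ with the following property. For every $n$ and every code $\mathcal C$ of minimum distance at least $\delta n$, there are $a_1,\dots,a_K>0$ such that*
$$p_e(\mathcal C,L)\ge L^{-1/2-\varepsilon}\,p_e(\mathcal C,1)\tag{4}$$
*whenever $L\le e^n$ and $\log L\notin\bigcup_j[a_j,Ka_j]$.*

The range of $\log L$ spans about $\log_2 n$ dyadic scales, and the number of excluded scales is bounded independently of $n$ and of the code. In the two regimes of [1], this gives the following.

**Corollary 2 (Fixed and exponential list sizes).** *Let $(\mathcal C_n)$ have linear distance, and let $\varepsilon>0$. For every sufficiently large fixed $L$,*
$$\limsup_{n\to\infty}\frac{p_e(\mathcal C_n,L)}{p_e(\mathcal C_n,1)}\ge L^{-1/2-\varepsilon}.$$
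*For every sufficiently small $\lambda>0$,*
$$E(\lambda)\le E(0)+(\tfrac12+\varepsilon)\lambda.\tag{5}$$
*Both thresholds may depend on the sequence.*

*Proof:* Pass to a subsequence along which each $a_j$ converges in $[0,\infty]$. If $\log L$ exceeds $K$ times every finite limit, then (4) eventually applies.

For (5), take a subsequence that attains the limit inferior defining $E(0)$ and along which each $a_j/n$ converges in $[0,\infty]$. If $\lambda$ is smaller than $1$ and than every non-zero limit, then (4) eventually applies to $L=\lfloor e^{n\lambda}\rfloor$. ∎

The constant $1/2$ cannot be lowered on any of our channels. At $R=R_0$, Theorem 8 provides codes of positive rate and linear distance with $E(\lambda)\ge E(0)+\lambda/2$ for all $\lambda$.

Neither the distance condition nor positivity can simply be dropped:

- Duplicate every word of a code sequence with exponent $E>0$. The new sequence has $E(0)=0$, but $E(\lambda)\ge E$ for all $\lambda>0$.
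- On the erasure channel, two distinct words have $p_e(\mathcal C,L)=2^{1-L}p_e(\mathcal C,1)$.

Some excluded scales are also necessary. A two-word code has $p_e(\mathcal C,2)=p_e(\mathcal C,1)/2$, and its error probability is doubly exponentially small once $\log L$ exceeds a suitable multiple of its distance. We do not know whether intermediate scales ever need to be excluded. On the BSC they do not (Corollary 6).

### B. Proof of Theorem 1

Write $p_1=p_e(\mathcal C,1)$. Given that a single sample is wrong, the transmitted message $A$, the sample $B$ and the output $Y$ have the law
$$\mu_0(a,b,y)=\frac{w_a(y)\,\pi_b(y)\,\mathbb 1\{a\ne b\}}{Mp_1}.$$
This law is symmetric in $a$ and $b$, and
$$T(t)\ge p_1\,\mu_0\big(\ell_A(Y)\ge t\big).\tag{6}$$
To favour outputs at which both messages are plausible, define
$$s:=-\log\mathbb E_{\mu_0}[\pi_A\pi_B]\ge\log4,\qquad \mu:=e^s\,\pi_a\pi_b\,\mu_0 .$$

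Let $(A,B,Y)\sim\mu$. Let $S$ be an independent uniform $k$-subset of the positions, and put $\Omega=(S,Y_{S^c})$. For $F=A$ and for $F=(A,B)$, let $\tau_k^F$ be the expected divergence of the law of $Y_S$ given $(\Omega,F)$ from the product of its marginals. Put $\tau_k=\tau_k^A+\tau_k^{(A,B)}$.

The first lemma says that $\tau_k/k$ is small at most scales. It uses the entropy argument behind Han's inequality [13] and the pinning lemma [14].

**Lemma 3.** *Let $0<\xi<1$ and $\zeta=\xi/(4\log|\mathcal Y|)$. The integers $k\le n$ with $\tau_k>\xi k$ are covered by at most $1/\zeta$ intervals of the form $[a,a/\zeta]$.*

*Proof:* Take an independent uniform ordering $i_1,\dots,i_n$ of the positions, and condition all entropies on it. Let
$$u_j=\sum_{F\in\{A,(A,B)\}} H(Y_{i_j}\mid Y_{i_{j+1}},\dots,Y_{i_n},F).$$
Conditioning reduces entropy and the ordering is exchangeable, so $0\le u_1\le\dots\le u_n\le2\log|\mathcal Y|$. The chain rule with $S=\{i_1,\dots,i_k\}$ gives
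$$\tau_k=\sum_{j\le k}(u_k-u_j)\le\frac{\xi k}{2}+k\,(u_k-u_{\lceil\zeta k\rceil}).$$
Hence $\tau_k>\xi k$ forces $u_k>u_{\lceil\zeta k\rceil}+\xi/2$.

Let $k_1$ be the least $k$ with $\tau_k>\xi k$, and let $k_{r+1}$ be the least such $k$ exceeding $k_r/\zeta$. Then $u_{k_r}>r\xi/2$, so there are at most $1/\zeta$ terms. ∎

At the remaining scales, a margin $t$ costs only about $e^{-t/2}$.

**Proposition 4.** *Let the minimum distance be at least $\delta n$. There are $C,\eta_0>0$, depending only on $W$ and $\delta$, and for each $0<\eta\le\eta_0$ there is $\xi=\xi(W,\delta,\eta)\in(0,1)$, such that the following holds. If $k\le n$, $s\le\xi k$ and $\tau_k\le\xi k$, then with $t=\eta^5k$,*
$$T\big((1-\eta)t\big)\ge p_1\,e^{-(1/2+C\eta)t}.$$

The proof is in the Appendix. Its idea is to start from a near-tie between $A$ and $B$ and, according to a fair coin, tilt the symbols in $S$ towards one of them until it leads by $t$. The loser is declared to be the transmitted message. The first-order changes in entropy cancel between the two signs, and the loser's log-likelihood falls by $t/2$ on average.

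The difficulty is that many different winners could produce the same loser and the same output, which would then be counted many times. We avoid this by choosing the tilt so that, for both signs, the winner can nearly be recovered from the loser and the output.

To prove Theorem 1, choose $\eta\le\min\{\eta_0,1/2\}$ with $(1/2+C\eta)/(1-\eta)\le(1+\varepsilon)/2$, and take the corresponding $\xi$. The case $L=1$ is trivial. For $L\ge2$, set
$$k=\Big\lceil\frac{\log2L}{(1-\eta)\eta^5}\Big\rceil ,$$
so that $k/\log L$ lies between two positive constants.

If Proposition 4 applies to this $k$, then (1) gives $p_e(\mathcal C,L)\ge c'L^{-(1+\varepsilon)/2}p_1$ for a constant $c'>0$. This implies (4) once $L\ge L_0$, for a constant $L_0\ge64$.

Suppose instead that $\log2L\le(s-1)/2$. Markov's inequality gives $\mu_0(\pi_A\pi_B\ge e^{1-s})\le1/e$, so by symmetry $\mu_0(\ell_A\ge(s-1)/2)\ge1/4$. By (1) and (6), $p_e(\mathcal C,L)\ge p_1/8$. This again implies (4) for $L\ge L_0$.

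Thus, for $2\le L\le e^n$, inequality (4) can fail only if
$$L<L_0,\quad\text{or}\quad k>n,\quad\text{or}\quad \xi k<s<1+2\log2L,\quad\text{or}\quad\tau_k>\xi k .$$
Each of the first three conditions confines $\log L$ to one interval whose endpoints have bounded ratio. By Lemma 3, the fourth confines it to boundedly many such intervals. All these bounds depend only on $W,\delta,\varepsilon$. ∎

## IV. The Binary Symmetric Channel

### A. Main Result and Discussion

Let $W$ be a BSC with cross-over probability $p\in(0,1/2)$, and let $\beta=\log\frac{1-p}p$. Denote by $\Psi(d,L)$ the ratio $p_e(\cdot,L)/p_{\rm ML}$ for a code of two words at distance $d$.

**Theorem 5 (Two-word codes are extremal).** *For every code on the BSC and every $L\ge3$,*
$$\frac{p_e(\mathcal C,L)}{p_{\rm ML}(\mathcal C)}\ge\min_{m\ne m'}\Psi\big(d_{\rm H}(x_m,x_{m'}),L\big).$$

Consequently, among all codes of a given length and distance at least $d$, the largest gain is attained with two words.

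**Corollary 6 (Explicit bounds).** *Let the minimum distance be at least $d$, let $L\ge3$, and suppose that $r:=\lceil(\log L)/(2\beta)\rceil\le d/2$. Then*
$$p_e(\mathcal C,L)\ge\frac{1-e^{-\beta}}{e^{1+\beta}}\cdot\frac{p_{\rm ML}(\mathcal C)}{\sqrt L}\prod_{i=1}^r\frac{d+1-2i}{d+1+2i}.\tag{7}$$
*Conversely, $\Psi(d,L)=O(L^{-1/2})$ uniformly in $d$. Every sequence of codes of distance at least $\delta n$ satisfies, for $0<\lambda<\beta\delta$,*
$$E(\lambda)\le E(0)+\frac\lambda2+\delta\, d\Big(\frac12+\frac{\lambda}{2\beta\delta}\,\Big\|\,\frac12\Big),\tag{8}$$
*with equality for two words at distance $\lceil\delta n\rceil$.*

The product in (7) is $e^{-O(r^2/d)}$ for $r\le d/4$. So when $d$ is large and $\log L=O(\sqrt d)$, the largest possible gain is $\sqrt L$ up to a constant factor.

### B. Proofs of Theorem 5 and Corollary 6

Let $b(m,y)$ be the message other than $m$ whose codeword is nearest to $y$, taking the smallest index in case of a tie. Let $v(m,y)=h_{b(m,y)}(y)-h_m(y)$ be its margin. With $a=1/(1+e^{-v})$ and $\bar a=1-a$, define
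$$\psi(v)=\begin{cases}0,&v<0,\\2^{-L},&v=0,\\ a^L+a\bar a^{L-1},&v>0.\end{cases}$$
This function is non-decreasing, because $a^{L-1}+\bar a^{L-1}$ increases for $a\in[1/2,1]$.

**Lemma 7.** *For $L\ge3$ and every $y$,*
$$\sum_m\pi_m(1-\pi_m)^L\ge\sum_m\pi_m\,\psi(v(m,y)),$$
*with equality if $M=2$.*

*Proof:* Let $\pi_1$ be a largest posterior probability. For $m$ with $\pi_m<\pi_1$, put $z=\pi_1+\pi_m$, so that $\pi_1=az$ and $\pi_m=\bar az$ with $a>1/2$. If $z\le2/3$, then
$$(1-\pi_m)^L\ge(a+\bar a/3)^L\ge a^L+\tfrac L3a^{L-1}\bar a\ge\psi(v).\tag{9}$$

If the maximum is not unique, then $2\pi_1+\pi_m\le1$, so $z\le2/3$ and (9) applies. Each maximiser has $(1-\pi_1)^L\ge2^{-L}=\psi(0)$. The inequality then holds term by term.

If the maximum is unique, the left side equals $\sum_{m\ne1}\pi_mf_m(z)$, where
$$f_m(z)=(1-\bar az)^L+az(1-az)^{L-1}.$$
For $z\le2/3$, use (9). On $[2/3,1]$ both terms of $f_m$ are non-increasing, since $az\ge1/3\ge1/L$. There $f_m(z)\ge f_m(1)=\psi(v)$.

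When $M=2$, either $z=1$ or both posteriors equal $1/2$, and equality holds. ∎

*Proof of Theorem 5:* Fix the transmitted message $m$ and another message $m'$, whose codewords differ in $d'$ positions. Let $N\sim\mathrm{Bin}(d',p)$ count the channel errors in those positions. On the event $\mathcal A_{m'}=\{b(m,Y)=m'\}$, we have $v=\beta(2N-d')$.

We use the monotonicity of decoding regions, as in [15]. One more error in those positions brings $y$ closer to $x_{m'}$ by one, and closer to any other codeword by at most one. It therefore preserves $\mathcal A_{m'}$, tie-breaking included. Adding the error at a uniformly chosen error-free position shows that $\mathbb P(\mathcal A_{m'}\mid N=j)$ is non-decreasing in $j$.

Two non-decreasing functions of $N$ are non-negatively correlated, also conditionally on $N\ge d'/2$. Hence
$$\mathbb E[\mathbb 1_{\mathcal A_{m'}}\psi(v)]\ge\mathbb P(\mathcal A_{m'},\,v\ge0)\;\mathbb E\big[\psi(\beta(2N-d'))\mid N\ge d'/2\big].$$
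By the equality case of Lemma 7, the last factor is $\Psi(d',L)$. Now sum over $m'$ and average over $m$. The probabilities on the right add up to $p_{\rm ML}(\mathcal C)$. By Lemma 7, the left sides add up to at most $p_e(\mathcal C,L)$. ∎

*Proof of Corollary 6:* Let $d'\ge d$ and $j_0=\lceil d'/2\rceil$. For $1\le i\le d'/2$,
$$e^{-\beta}\,\frac{d'+1-2i}{d'+1+2i}\le\frac{\mathbb P(N=j_0+i)}{\mathbb P(N=j_0+i-1)}\le e^{-\beta}.$$
The upper bound gives $\mathbb P(N=j_0\mid N\ge j_0)\ge1-e^{-\beta}$. At $N=j_0+r$ we have $v\ge\log L$, and so $\psi(v)\ge1/e$. Also $e^{-\beta r}\ge e^{-\beta}L^{-1/2}$. Since the lower bound increases with $d'$, (7) follows.

For the converse, $\psi(v)\le2^{1-L}+\min\{1,e^v/L\}$ gives
$$\Psi(d',L)\le2^{1-L}+\sum_{i\ge0}e^{-\beta i}\min\{1,e^{\beta(2i+1)}/L\}=O(L^{-1/2}).$$

With $d=\lceil\delta n\rceil$ and $L=\lfloor e^{n\lambda}\rfloor$, the product in (7) has exponent $\int_0^{\lambda/(2\beta)}\log\frac{\delta+2x}{\delta-2x}\,dx$. This is the last term of (8).

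For two words, margins below $n\lambda-2\log n$ contribute only $e^{-\Omega(n^2)}$ to the error probability. The binomial tail therefore gives $E(\lambda)=\delta\,d(\frac12+\frac\lambda{2\beta\delta}\|p)$ and $E(0)=\delta\,d(\frac12\|p)$. These values meet (8) with equality. ∎

## V. Codes Meeting the Sphere-Packing Bound

### A. Main Result and Discussion

Return to a general $W$, and fix $R_0\le R<I(Q,W)$, with $V,q,\rho$ as in (2). Define
$$V_\theta=(1-\theta)V+\theta q,\qquad\Gamma=\sum_{x,y}Q(x)\big(V(y|x)-q(y)\big)\log W(y|x).$$
Both marginals of $Q(x)(V(y|x)-q(y))$ vanish, so (2) gives
$$\Gamma=(1+\rho)\sum_{x,y}Q(x)\big(V(y|x)-q(y)\big)\log\frac{V(y|x)}{q(y)}>0.\tag{10}$$
Call a sequence of constant-composition codes *optimal* if its rates tend to $R$, its compositions tend to $Q$, and $E(0)=E_{\rm sp}(R,Q)$.

**Theorem 8 (Optimal codes).** *Every optimal sequence satisfies, for $0\le\lambda<\Gamma$,*
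$$E(\lambda)\le D(V_{\lambda/\Gamma}\|W|Q)=E_{\rm sp}(R,Q)+\frac{\rho}{1+\rho}\lambda+D(V_{\lambda/\Gamma}\|V|Q).\tag{11}$$
*The last term is $O(\lambda^2)$. Some optimal sequence of linear distance satisfies $E(\lambda)\ge E_{\rm sp}(R,Q)+\frac\rho{1+\rho}\lambda$ for all $\lambda\ge0$.*

**Corollary 9 (Random codes).** *For $R_0\le R<I(Q,W)$ and all sufficiently small $\lambda>0$, the constant-composition ensemble with the matched metric does not achieve the exponent $E_{\rm r}(R-\lambda,Q)$.*

*Proof:* The ensemble achieves $E_{\rm sp}(R,Q)$ with $L=1$. If it also achieved $E_{\rm r}(R-\lambda,Q)$, Markov's inequality would give one sequence achieving both. But $E_{\rm r}(R-\lambda,Q)\ge E_{\rm sp}(R,Q)+\rho\lambda$, which contradicts (11) for small $\lambda$. ∎

This contradicts the matched case of [1, Cor. 4]. The proof there uses $\mathbb E_P\log W(Y|X)=I_P(X:Y)-H_P(Y)$, which omits the term $-D(P_{XY}\|Q\times W)$. The omission affects neither the general bound [1, Thm. 3] nor its specialisation to the maximum mutual information metric. For small $\lambda$ at these rates, that universal metric is thus strictly better than the matched one on random codes.

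As an example, take the BSC with $p=0.1$, uniform $Q$, and $V$ a BSC with cross-over probability $0.15$. In bits, $R\approx0.390$. For $\lambda=0.05\log_29\approx0.158$, the bound (11) is $0.064$, whereas $E_{\rm r}(R-\lambda,Q)\approx0.095$.

### B. Proof of Theorem 8

*Converse.* We send the code over positive test channels $V'$, while $\ell_m$, $h_m$ and $Z$ remain defined by $W$. The law of large numbers for the log-likelihood ratio gives the usual change of measure:
$$\limsup_n\mathbb P_{V'}(\mathcal E_n)>0\ \Longrightarrow\ \liminf_n-\tfrac1n\log\mathbb P_W(\mathcal E_n)\le D(V'\|W|Q).\tag{12}$$

Take $V'=(1-\alpha)V+\alpha W$ with $0<\alpha<1$. By convexity, $D(V'\|W|Q)<E(0)$. So (1) with $L=1$ and (12) give $\mathbb P_{V'}(\ell_{\mathsf M}\ge\log2)\to0$. Since $0\le\ell_{\mathsf M}=O(n)$, we get $\mathbb E_{V'}\ell_{\mathsf M}=o(n)$.

Coupling the two channels gives $|\mathbb E_V\ell_{\mathsf M}-\mathbb E_{V'}\ell_{\mathsf M}|\le\Lambda\alpha n$. As $\alpha$ is arbitrary,
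$$H_V(\mathsf M|Y)\le\mathbb E_V\ell_{\mathsf M}(Y)=o(n).\tag{13}$$

We now use the output statistics of good codes, following [16], [17]. Let $\nu_\theta$ be the output law of the code over $V_\theta$, and let $Q_n$ be its composition. By (13),
$$D(\nu_0\|q^n)=nD(V\|q|Q_n)-I_V(\mathsf M;Y)=o(n).$$
Replacing each symbol, with probability $\theta$, by a draw from $q$ maps $\nu_0$ to $\nu_\theta$ and fixes $q^n$. Hence $D(\nu_\theta\|q^n)=o(n)$ too.

Let $z_n=\mathbb E_{q^n}\log Z$. Under $q^n$, the variance of the Lipschitz function $\log Z$ is $O(n)$. Applying (3) to $|\log Z-z_n|$ gives $\mathbb E_{\nu_\theta}|\log Z-z_n|=o(n)$ for every $\theta$.

Recall that $\ell_{\mathsf M}=\log Z-h_{\mathsf M}$. At $\theta=0$, (13) therefore gives $z_n/n\to\sum_{x,y}Q(x)V(y|x)\log W(y|x)$. Under $V_\theta$, the quantity $h_{\mathsf M}/n$ converges in probability to this number minus $\theta\Gamma$. Thus $\ell_{\mathsf M}/n\to\theta\Gamma$ in probability.

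By (1) and (12), $E(\lambda)\le D(V_\theta\|W|Q)$ whenever $\theta\Gamma>\lambda$. Let $\theta\downarrow\lambda/\Gamma$. The equality in (11) follows from (10) and
$$D(V_\theta\|W|Q)=D(V_\theta\|V|Q)+\sum_{x,y}Q(x)V_\theta(y|x)\log\frac{V(y|x)}{W(y|x)}.$$

*Achievability.* This is Forney's bounding technique [7]. With $X=\sum_{m'\ne m}w_{m'}/w_m$, we have
$$(1-\pi_m)^L\le\min\{1,X/L\}\le(X/L)^{\rho/(1+\rho)}.$$
So, for every $L$, the error probability of message $m$ is at most $L^{-\rho/(1+\rho)}\Phi_m$, where
$$\Phi_m=\sum_yw_m(y)\Big(\sum_{m'\ne m}\big(w_{m'}(y)/w_m(y)\big)^{1/(1+\rho)}\Big)^{\rho}.$$

Draw $2\lceil e^{nR}\rceil$ codewords independently and uniformly from a type class whose type is within $1/n$ of $Q$. By (2), each inner summand equals $V^n(y|x_{m'})/V^n(y|x_m)$. The mean of its numerator is at most $n^{O(1)}q^n(y)$. Jensen's inequality and (2) give
$$\mathbb E\Phi_m\mathrel{\dot\le}e^{n\rho R}\prod_{i=1}^nc(x_{m,i})\doteq e^{-nE_{\rm sp}(R,Q)},$$
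because $\sum_xQ(x)\log c(x)=-E_{\rm sp}(R,Q)-\rho R$.

Pick a code for which the average of the $\Phi_m$ is at most its mean, and keep the better half of its words. Deleting words only decreases $\Phi_m$, so now $\max_m\Phi_m\mathrel{\dot\le}e^{-nE_{\rm sp}(R,Q)}$. This gives the stated exponents, and optimality follows from the sphere-packing bound. Finally, $\Phi_m\ge w_*^{\,d_{\rm H}(x_m,x_{m'})}$ for all $m'\ne m$, so the distance is linear. ∎

## Appendix

We prove Proposition 4. Constants in $O(\cdot)$ depend only on $W$ and $\delta$. For fixed $\eta$, the symbol $o(1)$ denotes a quantity that vanishes as $\xi\to0$, uniformly in $n$, $k$ and the code, and $o(k)$ means $k\cdot o(1)$. Since $1<s\le\xi k$, the quantities $s$, $\sqrt k$, $\log k$ and all constants are $o(k)$.

### A. Near-Ties and Resampling

Let $(A,B,Y)\sim\mu$. By symmetry, $0\le D(\mu\|\mu_0)=s-2\,\mathbb E\ell_A(Y)$, so
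$$\mathbb E\ell_A(Y)=\mathbb E\ell_B(Y)\le s/2.\tag{14}$$
On the support of $\mu$, we have $\log\mu=s+h_a-\ell_a-2\ell_b-\log(Mp_1)$. Therefore
$$H(A,B,Y)+\mathbb Eh_A(Y)\ge\log(Mp_1)-s.\tag{15}$$

For $i\in S$, let $P_i$, $V_i^A$ and $V_i^B$ be the laws of $Y_i$ given $(\Omega,A,B)$, $(\Omega,A)$ and $(\Omega,B)$, respectively. As $\mu\propto w_a^2w_b^2/Z^3$, changing one symbol multiplies $\mu$ by at least $w_*^7$. Every entry of $P_i$ is thus at least $\kappa:=w_*^7/|\mathcal Y|$.

For a family $\nu=(\nu_i)_{i\in S}$ of distributions and a function $f$ on $\mathcal Y^n$, let $f(\nu)$ be the mean of $f$ when $Y_{S^c}$ is kept and the symbols in $S$ are drawn independently from the $\nu_i$. By (3), Jensen's inequality and $\tau_k\le\xi k$,
$$|\mathbb Ef(P)-\mathbb Ef(Y)|\le\Lambda k\sqrt\xi,\qquad|\mathbb Eg(V^A)-\mathbb Eg(Y)|\le\Lambda k\sqrt\xi.\tag{16}$$
Here $f$ is any $\Lambda$-Lipschitz function determined by $(\Omega,A,B)$, and $g$ is any $\Lambda$-Lipschitz function determined by $(\Omega,A)$.

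The next lemma says that $A$ stays plausible when symbols are redrawn without reference to $B$, and conversely.

**Lemma 10.** *We have $\mathbb E\,\Xi=o(k)$, where*
$$\Xi:=\max_{0\le u\le1}\ell_A\big((1-u)P+uV^A\big)+\max_{0\le u\le1}\ell_B\big((1-u)P+uV^B\big).$$

*Proof:* Fix $u$. Let $g_u(y)$ be the mean of $\ell_A$ after each $y_i$, $i\in S$, is independently replaced with probability $u$ by a draw from $V_i^A$. This function is $\Lambda$-Lipschitz and determined by $(\Omega,A)$. Moreover,
$$g_u(P)=\ell_A\big((1-u)P+uV^A\big),\qquad g_u(V^A)=\ell_A(V^A).$$
Apply (16) three times: from $g_u(P)$ to $g_u(Y)$, from $g_u(Y)$ to $g_u(V^A)$, and from $\ell_A(V^A)$ to $\ell_A(Y)$. With (14), this gives
$$\mathbb Eg_u(P)\le s/2+3\Lambda k\sqrt\xi .$$

The map $u\mapsto g_u(P)$ is non-negative and $\Lambda k$-Lipschitz. Its maximum is therefore at most $\Lambda k/N+\sum_{j=0}^Ng_{j/N}(P)$. With $N=\lceil\xi^{-1/4}\rceil$, this has expectation $o(k)$. The second maximum is treated symmetrically. ∎

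### B. The Two-Sided Tilt

Let $G=h_B-h_A=\ell_A-\ell_B$. The functions $h_A$, $h_B$ and $G$ are sums of single-symbol terms. Their values at $P$ are therefore their conditional means given $(\Omega,A,B)$. By symmetry and (14),
$$\mathbb Eh_A(P)=\mathbb Eh_B(P)=\mathbb Eh_A(Y),\qquad\mathbb E|G(P)|\le s.\tag{17}$$

Put $\gamma_A=G(P)-G(V^A)$ and $\gamma_B=G(V^B)-G(P)$. Let $S_0$ retain each element of $S$ independently with probability $\eta^4$. Choose a direction $\Delta=(\Delta_i)_{i\in S}$ as follows.

- **(a)** If $\gamma_A\ge\eta^2k$, let $\Delta=P-V^A$.
- **(b)** If $\gamma_A<\eta^2k\le\gamma_B$, let $\Delta=V^B-P$.
- **(c)** Otherwise, let $\Delta_i=W(\cdot|x_{B,i})-W(\cdot|x_{A,i})$ for $i\in S_0$, and $\Delta_i=0$ elsewhere.

The case is determined by $(\Omega,A,B)$ and does not depend on $S_0$. Define
$$\gamma=\sum_{i\in S}\sum_y\Delta_i(y)\log\frac{W(y|x_{B,i})}{W(y|x_{A,i})},$$
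so that $G(P+u\Delta)=G(P)+u\gamma$. In cases (a) and (b), $\gamma$ equals $\gamma_A$ and $\gamma_B$ respectively, and so $\gamma\ge\eta^2k$.

In case (c), $\gamma\ge j_*N_0$. Here $j_*>0$ is the least symmetrised divergence between two rows of $W$, and $N_0$ counts the positions of $S_0$ where $x_A$ and $x_B$ differ. Given $(A,B)$, the count $N_0$ is a sum of pairwise non-positively correlated indicators, with mean at least $\delta\eta^4k$. Put $c_0=\min\{1,j_*\delta/2\}$. Chebyshev's inequality shows that $\mathbb P(\gamma<c_0\eta^4k)=o(1)$.

If $\gamma<c_0\eta^4k$, set $\theta=0$. Otherwise, let $\theta$ be the least multiple of $1/k$ with $\theta\gamma\ge t$. Since $0\le\gamma\le\Lambda k$,
$$0\le\theta\gamma\le t+\Lambda,\qquad\mathbb P(\theta\gamma\ge t)=1-o(1).\tag{18}$$
For small $\xi$, we have $\theta\le2\eta^3$ in cases (a) and (b), and $\theta\le2\eta/c_0$ in case (c). Choose $\eta_0$ so that always $\theta\le\kappa$. Then $P_i\pm\theta\Delta_i$ are distributions, and
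$$\mathbb E\big[\theta^2\,|\{i:\Delta_i\ne0\}|\big]=O(\eta^6k)=O(\eta t).\tag{19}$$

Let $\sigma=\pm1$ be an independent fair sign, and put $\Sigma=(S,S_0,\sigma)$. Form $Y'$ by keeping $Y_{S^c}$ and drawing $Y_i'$, $i\in S$, independently from $P_i+\sigma\theta\Delta_i$. Define the loser $U$ and the winner $U'$ by
$$(U,U')=\begin{cases}(A,B),&\sigma=+1,\\(B,A),&\sigma=-1.\end{cases}$$

*Likelihood.* Averaging over $\sigma$ and using (17) and (18),
$$\mathbb Eh_U(Y')=\mathbb Eh_A(Y)-\tfrac12\mathbb E[\theta\gamma]\ge\mathbb Eh_A(Y)-t/2-o(k).\tag{20}$$

*Entropy.* Divergence is at most $\chi^2$-divergence, and $\|\Delta_i\|_2^2\le2$. Hence
$$\tfrac12\sum_{\pm}H(P_i\pm\theta\Delta_i)=H(P_i)-\tfrac12\sum_\pm D(P_i\pm\theta\Delta_i\|P_i)\ge H(P_i)-\frac{2\theta^2}{\kappa}\mathbb 1\{\Delta_i\ne0\}.$$
By (19) and subadditivity of entropy,
$$\begin{aligned}H(A,B,Y'|\Sigma)&\ge H(A,B,Y_{S^c}|S)+\mathbb E\sum_{i\in S}H(P_i)-O(\eta t)\\&\ge H(A,B,Y)-O(\eta t).\end{aligned}\tag{21}$$

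*Margin.* The winner's margin is $h_{U'}(Y')-h_U(Y')=\sigma G(Y')$. Given $(\Omega,A,B,\Sigma)$, it has mean $\sigma G(P)+\theta\gamma$ and variance at most $\Lambda^2k$. By (17),
$$\mathbb E|\sigma G(Y')-\theta\gamma|\le s+\Lambda\sqrt k=o(k).$$
Since $\ell_U\ge\sigma G$, (18) and Markov's inequality give
$$\mathbb P\big(\ell_U(Y')\ge(1-\eta)t\big)=1-o(1).\tag{22}$$
Also $1-\pi_U\ge1/(1+e^{-\sigma G})$ and $\theta\gamma\ge0$, so
$$-\mathbb E\log(1-\pi_U(Y'))\le\log2+\mathbb E|\sigma G(Y')-\theta\gamma|=o(k).\tag{23}$$

### C. Recovering the Winner

**Lemma 11.** *We have $H(U'\mid U,Y',\Sigma)\le\eta t+o(k)$.*

*Proof:* Let $J$ record the case and the value of $\theta$, so that $H(J)\le\log(3k+3)=o(k)$. Write $V^U$ for $V^A$ when $\sigma=+1$ and for $V^B$ when $\sigma=-1$. Write $V^{U'}$ for the other family. Note that $V^U$ is determined by $(U,Y',\Sigma)$.

We build a sequence $Y''$ from $(U,Y',\Sigma,J)$ and fresh randomness. Data processing and the cross-entropy bound then give
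$$H(U'\mid U,Y',\Sigma)\le H(J)+H(U'|Y'')\le o(k)+\mathbb E\ell_{U'}(Y'').\tag{24}$$
Below, laws and means are conditional on $(\Omega,A,B,\sigma)$, and symbols outside $S$ are never changed.

*Case (a) with $\sigma=-1$, or case (b) with $\sigma=+1$.* The symbols of $Y'_S$ are independent with laws $(1-\theta)P_i+\theta V_i^{U'}$. Take $Y''=Y'$. The mean of $\ell_{U'}(Y'')$ is at most $\Xi$.

*Case (a) with $\sigma=+1$, or case (b) with $\sigma=-1$.* The laws are now $(1+\theta)P_i-\theta V_i^U$. Replace each symbol in $S$, independently with probability $\theta/(1+\theta)$, by a draw from $V_i^U$. This undoes the tilt exactly, so the symbols of $Y''_S$ are independent with laws $P_i$. The mean of $\ell_{U'}(Y'')$ is $\ell_{U'}(P)\le\Xi$.

*Case (c).* Replace every symbol in $S_0$ by an independent draw from $V_i^U$. After averaging over $S_0$, the symbols of $Y_S''$ are independent with laws $\nu_i=(1-\eta^4)P_i+\eta^4V_i^U$. Since $\ell_{U'}=\ell_U-\sigma G$,
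$$\ell_{U'}(\nu)\le\ell_U(\nu)+|G(P)|+\eta^4\max\{\gamma_A,\gamma_B\}\le\Xi+|G(P)|+\eta^6k.$$

In every case, the conditional mean is at most $\Xi+|G(P)|+\eta t$. Lemma 10, (17) and (24) finish the proof. ∎

### D. Change of Measure

Given $\sigma$, the pairs $(A,B)$ and $(U,U')$ determine each other. By (21) and Lemma 11,
$$\begin{aligned}H(U,Y')&\ge H(A,B,Y'|\Sigma)-H(U'\mid U,Y',\Sigma)\\&\ge H(A,B,Y)-O(\eta t)-o(k).\end{aligned}\tag{25}$$

The $(A,Y)$-marginal of $\mu_0$ is $w_a(y)(1-\pi_a(y))/(Mp_1)$. Let $D_*$ be the divergence of the law of $(U,Y')$ from this marginal. Combining (15), (20), (23) and (25),
$$\begin{aligned}D_*&=\log(Mp_1)-H(U,Y')-\mathbb Eh_U(Y')-\mathbb E\log(1-\pi_U(Y'))\\&\le t/2+O(\eta t)+o(k).\end{aligned}$$

Apply data processing to the event $\{(a,y):\ell_a(y)\ge(1-\eta)t\}$. By (22),
$$-\log\mu_0\big(\ell_A(Y)\ge(1-\eta)t\big)\le\frac{D_*+\log2}{1-o(1)}\le t/2+O(\eta t)+o(k).$$
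Choose $\xi$ so small that the $o(k)$ term is at most $\eta^6k=\eta t$. Proposition 4 now follows from (6). ∎
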